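\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,times,amssymb,amsmath,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1;#2\rangle}
\newcommand{\LMO}{\mathrm{LMO}}
\newcommand{\Ll}{\Lambda_{\mathrm{loc}}}
\newcommand{\Lg}{\Lambda_{\mathrm{glob}}}

\begin{document}

\title{Tight Lower Bounds under Joint Local and Global Uniform Convexity Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the minimization of a smooth convex function, with gradient bounded away from zero, over a norm ball accessed by linear minimization. The ball is uniformly convex of power $p$ and also satisfies a local scaling inequality of power $r\le p$ at the solution. We determine what these two conditions yield together. For $r>2$, the exponents depend only on $\bar p=\min\{p,2r-2\}$. The best randomized method has worst-case error of order $T^{-(\bar p+2)/(\bar p-2)}$ after $T$ oracle calls, and Frank-Wolfe with exact line-search or full corrections has worst-case error of order $T^{-\bar p/(\bar p-2)}$. When $2<r<p$, these two variants are therefore polynomially slower in the worst case than the short step. When $r=2<p$ and the condition number is large, no method accelerates the linear rate given by local strong convexity. The lower bounds hold for fixed, sufficiently small scaling constants and all large $T$, on instances whose dimension grows with $T$.
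\end{abstract}

\section{Introduction}
Curvature of the feasible set speeds up projection-free methods for the problem
\begin{equation}\label{eq:opt}\tag{OPT}
\underset{x\in\C}{\text{minimize }} f(x).
\end{equation}
Kerdreux, d'Aspremont and Pokutta \cite{KdP21} organize the relevant assumptions into two families of equivalent conditions. The global family (their Theorem 4.1) controls every boundary point of $\C$. The local family (their Theorem 5.1) controls one point and one normal direction. Their main example shows that a set can satisfy both with different powers: for $p>2$, the $\ell_p$ ball has global power $p$, but local power $2$ at every boundary point without zero coordinates. The local condition then turns a sublinear rate into a linear one \cite[Corollary 6.2]{KdP21}.

This raises a question that neither condition raises alone. Given a global power $p$ and a smaller local power $r$, when does the local information lower the complexity of \eqref{eq:opt}, and can the two conditions together give more than the better of the two?

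\subsection*{Local and Global Rates}
Assume that $f$ is smooth and convex, with gradient bounded away from zero on $\C$. Under the global condition, Frank-Wolfe with short steps or exact line-search converges in $\mathcal{O}(T^{-p/(p-2)})$ \cite[Theorem 2.2]{KdP20}. Under the local condition, it converges linearly when $r=2$ \cite{Dun79}. For $r>2$, \cite[Theorem 2.5]{KdP20} gives the exponent $r(r-1)/(r(r-1)-2)$, and Remark 2.6 there asks whether the gap to $r/(r-2)$ can be closed. With oblivious step-sizes, \cite[Proposition 6.7]{KdP21} gives the exponent $(p+1)/(p-1)$ for Primal Averaging Frank-Wolfe when $p>3$.

\subsection*{Contributions}
We prove two lower bounds on the class of problems that satisfy both conditions (Definition \ref{def:class}). They are worst-case bounds over all dimensions. They hold for all large $T$ when the global and local scaling constants satisfy $\alpha\le128^{-p}$ and $\beta\le128^{-r}$.

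Theorem \ref{th:oracle} applies to every randomized method that accesses $\C$ by linear minimization, even if it knows $f$. Theorem \ref{th:ls} applies to Frank-Wolfe with exact line-search and to its fully corrective variant. For $2<r\le p$, both bounds are tight up to factors depending only on $(p,r)$. The worst-case error is of order $T^{-\vartheta}$, with $\vartheta$ as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c}
 & r\le p\le 2r-2 & p\ge 2r-2\\ \hline
\text{best method} & (p+2)/(p-2) & r/(r-2)\\
\text{exact line-search, full corrections} & p/(p-2) & (r-1)/(r-2)
\end{array}
\]
In both rows, \emph{a local power $r$ is worth exactly a global power $2r-2$}. Local information improves the exponent if and only if $r<1+p/2$, and the two conditions together give no more than the better one.

Section \ref{sec:app} draws three consequences. First, when $r=2<p$ and the condition number is large, the number of calls must be linear in the condition number, whereas its square root suffices for $p=2$. Second, the gap left in \cite[Remark 2.6]{KdP20} closes for the short step but not for exact line-search. Third, the exponent of Primal Averaging improves to $r/(r-2)$ for $r>4$, and this is optimal among all methods when $p\ge2r-2$.

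The contribution lies in the two constructions. The upper bounds are short variations on standard arguments, included to show that the lower bounds are sharp.

\subsection*{Related Works}
Oracle lower bounds for general convex sets are due to \cite{Jag13,Lan13}, and for strongly convex sets to \cite{GL26,Pok26a}. The closest result is \cite{Pok26b}. For strongly convex objectives on $p$-uniformly convex sets, it finds the optimal rate $T^{-(p+2)/(p-1)}$, and for $p=2$ it also gives an $\Omega(T^{-2})$ bound for fully corrective Frank-Wolfe. Lower bounds for Frank-Wolfe itself on Euclidean and $\ell_p$ balls appear in \cite{HDZ26,HRP26}. These works impose neither a lower bound on the gradient nor a local condition at the solution. Other localized conditions are used for upper bounds in \cite{Pen23,Pok26c}. On polytopes, open-loop step-sizes can outperform line-search \cite{WKP23}, and acceleration is possible after a burn-in phase \cite{DCP20}.

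Our first construction uses the chain of shifted linear forms of \cite{NY83}, hidden by a random rotation as in \cite{Nem94,WS16} and regularized in the spirit of \cite{GN15}. In unconstrained optimization, assumptions anchored at the minimizer are known to prevent acceleration \cite{GIGM22,GTD22}. Our second construction uses the interpolation theorem of \cite{THG17}. Prescribing a trajectory and then fitting an objective to it was used for other Frank-Wolfe counterexamples in \cite{BCP24}.

\subsection*{Outline}
Section \ref{sec:prelim} defines the problem class and the oracle model. Section \ref{sec:upper} collects the upper bounds. Sections \ref{sec:oracle} and \ref{sec:ls} prove the two main theorems, and Section \ref{sec:app} applies them to the results of \cite{KdP21,KdP20}.

\subsection*{Notations}
The set $\C\subset\R^m$ is a centrally symmetric convex body, $\|\cdot\|$ is its gauge and $\|\cdot\|_\star$ is the dual norm. In particular, $\C$ has diameter $2$. The normal cone at $y$ is $N_\C(y)$. The Euclidean norm and unit ball are $|\cdot|$ and $B$. We write $\LMO(d)$ for a minimizer of $\ip{d}{\cdot}$ over $\C$, with $\LMO(0)=0$. The symbols $\lesssim$ and $\asymp$ hide positive factors that depend only on $(p,r)$. ``Large $T$'' means $T\ge T_0(L,\alpha,p,\beta,r)$, where $T_0$ does not depend on the dimension.

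\section{Preliminaries}\label{sec:prelim}
We express the two conditions by the scaling inequalities in items (b) of \cite[Theorems 4.1 and 5.1]{KdP21}. We rescale $f$ so that the lower bound on its gradient is $1$.

\begin{definition}[Problem Class]\label{def:class}
Let $2\le r\le p$ and $L,\alpha,\beta>0$. The class $\mathcal P$ contains the pairs $(\C,f)$, in any dimension, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item (Objective) $f:\R^m\to\R$ is convex and $L$-smooth w.r.t. $\|\cdot\|$, and $\|\nabla f\|_\star\ge1$ on $\C$.
\item (Global condition) For all $x\in\C$, $y\in\partial\C$ and $d\in N_\C(y)$,
\begin{equation}\label{eq:global}\tag{Global-Scaling}
\ip{d}{y-x}\ge\alpha\|d\|_\star\|y-x\|^p.
\end{equation}
\item (Local condition) The solution $x^*$ of \eqref{eq:opt} satisfies, for all $x\in\C$,
\begin{equation}\label{eq:local}\tag{Local-Scaling}
\ip{\nabla f(x^*)}{x-x^*}\ge\beta\|\nabla f(x^*)\|_\star\|x-x^*\|^r.
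\end{equation}
\end{enumerate}
\end{definition}

We write $h(x)=f(x)-f(x^*)$ and $\ell(x)=\ip{\nabla f(x^*)}{x-x^*}$, so that
\begin{equation}\label{eq:ell}
\beta\|x-x^*\|^r\le\ell(x)\le h(x)\qquad\text{for }x\in\C.
\end{equation}
For powers larger than $2$, we set $\Ll=(L^r/\beta^2)^{1/(r-2)}$ and $\Lg=(L^p/\alpha^2)^{1/(p-2)}$.

A \emph{method} is given $m$, $f$ and the five parameters. It makes $T$ calls to $\LMO$, with arbitrary adaptive and randomized directions, and outputs a point $\hat x$. Its error is $h(\hat x)$ if $\hat x\in\C$, and $+\infty$ otherwise. We denote by $\E_T$ the infimum over methods of the worst expected error on $\mathcal P$.

Frank-Wolfe starts at $x_0\in\C$ and computes $v_{k+1}=\LMO(\nabla f(x_k))$. With \emph{exact line-search}, $x_{k+1}$ minimizes $f$ on $[x_k,v_{k+1}]$. With \emph{full corrections}, it minimizes $f$ on $\mathrm{conv}\{x_0,v_1,\dots,v_{k+1}\}$. We denote by $\E_T^{\rm LS}$ and $\E_T^{\rm FC}$ the suprema of $h(x_T)$ over $\mathcal P$ and over all runs of these two algorithms.

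If $A\le f$ is affine with slope $u$, then $A(x)+\ip uw\le f(x)+\ip{\nabla f(x)}{w}+\frac L2\|w\|^2$ for all $w$. Optimizing over $w$ gives
\begin{equation}\label{eq:coco}
\|\nabla f(x)-u\|_\star^2\le2L\big(f(x)-A(x)\big).
\end{equation}
We also use the following inequality \cite[Lemma 4]{Nes08}, valid for $p\ge2$:
\begin{equation}\label{eq:power}
|x'|^p\ge|x|^p+p|x|^{p-2}\ip{x}{x'-x}+2^{2-p}|x'-x|^p.
\end{equation}

\begin{lemma}[Recursion]\label{lem:rec}
Let $\xi,\eta\in]0,1[$ and $\Lambda>0$. Suppose that $0\le a_{k+1}\le a_k\big(1-\xi\min\{1,(a_k/\Lambda)^\eta\}\big)$ and $a_1\le4L$. Then $a_T\le\Lambda(\xi\eta T/2)^{-1/\eta}$ for $T\ge T_0(\xi,L/\Lambda)$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:rec}]
The sequence decreases geometrically until $a_k\le\Lambda$. From then on, $(a_k/\Lambda)^{-\eta}$ grows by at least $\xi\eta$ at each step, because $(1-z)^{-\eta}\ge1+\eta z$.
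\end{proof}

Our hard instances are built in Euclidean space. In both constructions, we assume that
\begin{equation}\label{eq:small}
\alpha\le128^{-p},\qquad\beta\le128^{-r},
\end{equation}
and we set $\mu=L/8$, $a=32^p\alpha\le4^{-p}$ and $b=32^r\beta\le4^{-r}$. Some restriction of this form is needed, since taking $x$ antipodal shows that $\mathcal P$ is empty unless $\alpha\le2^{1-p}$ and $\beta\le2^{1-r}$.

\begin{lemma}[From the Euclidean Norm to the Gauge]\label{lem:gauge}
Let $\psi$ be an even convex function with $\psi(0)<0$, let $\C=\{\psi\le0\}$ and let $x^*\in\C$. Let $F$ be convex and $\mu$-smooth w.r.t. $|\cdot|$. Assume that
\begin{enumerate}[label=(\roman*)]
\item $\frac18B\subset\C\subset B$;
\item for $x,x'\in\C$ and $d\in\partial\psi(x)$, we have $|d|\le4$ and $\psi(x')\ge\psi(x)+\ip{d}{x'-x}+4^{1-p}a|x'-x|^p$;
\item $|\nabla F(x^*)|\le4$, and for $x\in\C$ we have $|\nabla F(x)|\ge1$ and $\ip{\nabla F(x^*)}{x-x^*}\ge4^{1-r}b|x-x^*|^r$.
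\end{enumerate}
Then $(\C,8F)\in\mathcal P$, with solution $x^*$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:gauge}]
By (i), $|x|\le\|x\|\le8|x|$ and $|d|/8\le\|d\|_\star\le|d|$. This gives Definition \ref{def:class} (a). Since $\psi(0)<0$, the normal cone at $y\in\partial\C$ is generated by $\partial\psi(y)$. For $d\in\partial\psi(y)$ and $x\in\C$, (ii) gives
\[
\ip{d}{y-x}\ge4^{-p}a|d||y-x|^p\ge32^{-p}a\|d\|_\star\|y-x\|^p.
\]
This is \eqref{eq:global}. In the same way, (iii) gives \eqref{eq:local} and the optimality of $x^*$.
\end{proof}

\section{Upper Bounds from a Single Condition}\label{sec:upper}
Each bound in this section uses only one of the two scaling inequalities, and none needs \eqref{eq:small}.

\subsection{The Local Condition}
Primal Averaging Frank-Wolfe \cite[Algorithm 4]{Lan13}, started at $y_0=v_0=\LMO(\nabla f(0))$, iterates
\[
z_k=(1-\gamma_k)y_{k-1}+\gamma_kv_{k-1},\qquad v_k=\LMO(\nabla f(z_k)),\qquad y_k=(1-\gamma_k)y_{k-1}+\gamma_kv_k.
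\]

\begin{proposition}\label{prop:pafw}
Let $(\C,f)\in\mathcal P$.
\begin{enumerate}[label=(\alph*)]
\item If $r>2$, $\lambda\ge2$ and $\gamma_k=\lambda/(k+\lambda-1)$, then
\[
h(y_T)\le C(\lambda,r)\,T^{-\lambda}\Big(L+\Ll\sum_{k=1}^Tk^{\lambda-1-r/(r-2)}\Big).
\]
For $\lambda=1+r/(r-2)$, this gives $h(y_T)\lesssim\Ll T^{-r/(r-2)}$ for large $T$.
\item If $r=2$ and $\gamma_k=\gamma=\min\{1/2,\beta/(8L)\}$, then $h(y_T)\le2(L+\beta)(1-\gamma)^T$.
\end{enumerate}
\end{proposition}
\begin{proof}[Proof of Proposition \ref{prop:pafw}]
The linearization of $f$ at $z_k$ is at most $f(y_{k-1})$ at $y_{k-1}$, and at most $f(x^*)$ at $v_k$. Smoothness then gives $h(y_k)\le(1-\gamma_k)h(y_{k-1})+\frac L2\gamma_k^2\|v_k-v_{k-1}\|^2$. Let $\Phi_k=h(y_k)-\ell(y_k)/2\ge h(y_k)/2$ and $\rho_k=\|v_k-x^*\|\le 2$. Since $\ell$ is affine, \eqref{eq:ell} yields
\begin{equation}\label{eq:pafw}
\Phi_k\le(1-\gamma_k)\Phi_{k-1}-\tfrac12\gamma_k\beta\rho_k^r+L\gamma_k^2(\rho_k^2+\rho_{k-1}^2).
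\end{equation}

(a) Let $A_k=\prod_{i=2}^k(1-\gamma_i)^{-1}$, which is of order $k^\lambda$. We have $\gamma_1=1$ and $A_{k+1}\gamma_{k+1}^2\le(1+\lambda)A_k\gamma_k^2$. Summing \eqref{eq:pafw} with weights $A_k$ gives
\[
A_T\Phi_T\le4L+\sum_{k=1}^TA_k\gamma_k\max_{\rho\ge0}\big\{(2+\lambda)L\gamma_k\rho^2-\tfrac12\beta\rho^r\big\}.
\]
The maximum is at most $C(\lambda,r)\Ll\gamma_k^{r/(r-2)}$, which proves (a).

(b) We have $L\gamma^2\le(1-\gamma)\gamma\beta/4$. By \eqref{eq:pafw}, $\Phi_k+\gamma\beta\rho_k^2/4$ then contracts by a factor $1-\gamma$ at each step. Its initial value is at most $L+\beta$, because $h(y_0)\le L/2$.
\end{proof}

\subsection{The Global Condition}
The global condition makes the support function H\"older smooth \cite[Theorem 4.1]{KdP21}, so an accelerated gradient method \cite{Nes15} can be run on the Fenchel dual of \eqref{eq:opt}. This idea is known; see \cite{WA18,GL26,Pok26b} for closely related schemes. Starting from $x_0=\LMO(\nabla f(0))$ and $u_0=\nabla f(x_0)$, with $\gamma_k\le1/2$, we iterate
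\begin{align*}
\tilde u_k&=(1-\gamma_k)u_{k-1}+\gamma_k\nabla f(x_{k-1}),& v_k&=\LMO(\tilde u_k),\\
x_k&=(1-\gamma_k)x_{k-1}+\gamma_kv_k,& u_k&=(1-\gamma_k)u_{k-1}+\gamma_k\nabla f(x_k).
\end{align*}

\begin{proposition}\label{prop:acc}
There are step-sizes depending only on $(L,\alpha,p)$ such that the following holds on $\mathcal P$ for large $T$.
\begin{enumerate}[label=(\alph*)]
\item If $p>2$, then $h(x_T)\lesssim\Lg T^{-(p+2)/(p-2)}$.
\item If $p=2$, then $h(x_T)\le C(L,\alpha)(1-\gamma)^T$ with $\gamma=\min\{1/2,\sqrt{\alpha/(2L)}\}$.
\end{enumerate}
\end{proposition}
\begin{proof}[Proof of Proposition \ref{prop:acc}]
Let $l_k$ be the linearization of $f$ at $x_k$. Set $A_0=l_0$ and $A_k=(1-\gamma_k)A_{k-1}+\gamma_kl_k$, so that $A_k$ is an affine minorant of $f$ with slope $u_k$. Let $\Gamma_k=f(x_k)-\min_\C A_k\ge h(x_k)$. The choice of $x_0$ gives $\Gamma_0\le2L$.

Write $\zeta=\|\nabla f(x_k)-\nabla f(x_{k-1})\|_\star$. From $\gamma_k(v_k-x_k)=(1-\gamma_k)(x_k-x_{k-1})$ and \eqref{eq:coco}, we get
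\[
f(x_k)-A_k(v_k)=(1-\gamma_k)\big(l_k(x_{k-1})-A_{k-1}(v_k)\big)\le(1-\gamma_k)\Gamma_{k-1}-\zeta^2/(4L).
\]
For $x\in\C$ and $\rho=\|v_k-x\|$, \eqref{eq:global} gives $A_k(v_k)-A_k(x)\le\gamma_k\zeta\rho-\alpha\|\tilde u_k\|_\star\rho^p$. Adding the two bounds and maximizing over $\zeta$, we obtain
\begin{equation}\label{eq:acc}
\Gamma_k\le(1-\gamma_k)\Gamma_{k-1}+\max_{0\le\rho\le2}\big\{L\gamma_k^2\rho^2-\alpha\|\tilde u_k\|_\star\rho^p\big\}.
\end{equation}
Moreover, \eqref{eq:coco} gives $\|\tilde u_k-\nabla f(x_{k-1})\|_\star^2\le2L\Gamma_{k-1}$. Hence $\|\tilde u_k\|_\star\ge1/2$ whenever $\Gamma_{k-1}\le1/(8L)$.

Take $\gamma_k=\lambda/n_k$ with $n_k=k+2\lambda$, where $\lambda=2p/(p-2)$ if $p>2$ and $\lambda=2$ if $p=2$. Then $n_k^\lambda(1-\gamma_k)\le n_{k-1}^\lambda$. Bounding the maximum in \eqref{eq:acc} by $4L\gamma_k^2$ gives $\Gamma_k\lesssim L/k$. Hence $\Gamma_k\le1/(8L)$ for all $k\ge k_0(L,p)$.

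If $p>2$, the maximum is $\lesssim\Lg\gamma_k^\lambda$ for $k>k_0$. So $n_k^\lambda\Gamma_k$ increases by $\lesssim\Lg$ per step, and (a) follows because $\lambda-1=(p+2)/(p-2)$. If $p=2$, switch to $\gamma_k=\gamma$ after $k_0$. By induction the maximum is zero from then on, which gives (b).
\end{proof}

\subsection{Exact Line-Search}
The second term below is the rate of \cite[Theorem 2.2]{KdP20}. The first follows the proof of their Theorem 2.5, with \eqref{eq:coco} in place of the Lipschitz bound on the gradient.

\begin{proposition}\label{prop:ls}
If $r>2$, then for large $T$,
\[
\max\{\E^{\rm LS}_T,\E^{\rm FC}_T\}\lesssim\min\big\{\Ll T^{-(r-1)/(r-2)},\ \Lg T^{-p/(p-2)}\big\}.
\]
\end{proposition}
\begin{proof}[Proof of Proposition \ref{prop:ls}]
Write $x=x_k$, $v=v_{k+1}$, $h=h(x)$ and $G=\ip{\nabla f(x)}{x-v}\ge h$. For both algorithms, smoothness gives $h(x_1)\le2L$ and
\[
h(x_{k+1})\le h-\frac G2\min\Big\{1,\frac{G}{L\|v-x\|^2}\Big\}.
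\]
By \eqref{eq:global}, $G/(L\|v-x\|^2)\ge(h/\Lg)^{(p-2)/p}$, so Lemma \ref{lem:rec} gives the second term. By \eqref{eq:ell}, the optimality of $v$ and \eqref{eq:coco},
\[
\beta\|v-x^*\|^r\le\ip{\nabla f(x^*)-\nabla f(x)}{v-x^*}\le\sqrt{2Lh}\,\|v-x^*\|.
\]
Together with $\beta\|x-x^*\|^r\le h$, this yields
\[
L\|v-x\|^2/h\le4(\Ll/h)^{\frac{r-2}{r-1}}+2(\Ll/h)^{\frac{r-2}{r}}\le6\max\big\{1,(\Ll/h)^{\frac{r-2}{r-1}}\big\}.
\]
Lemma \ref{lem:rec} with $\xi=1/12$ gives the first term.
\end{proof}

\section{Oracle Complexity under Local and Global Assumptions}\label{sec:oracle}
We now show that no method improves on the better of Propositions \ref{prop:pafw} and \ref{prop:acc}. Item (a) covers the sublinear regime. Item (b) covers local strong convexity, the case studied in \cite[\S 6.1]{KdP21}.

\begin{theorem}[Oracle Complexity]\label{th:oracle}
Let $2\le r\le p$ and $L,\alpha,\beta>0$ satisfy \eqref{eq:small}. The following holds for large $T$.
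\begin{enumerate}[label=(\alph*)]
\item (Sublinear regime) If $r>2$, then
\[
\E_T\asymp\min\big\{\Ll T^{-r/(r-2)},\ \Lg T^{-(p+2)/(p-2)}\big\}.
\]
\item (Linear regime) Let $r=2$. Set $\kappa=L/\beta$ if $p>2$, and $\kappa=\min\{L/\beta,\sqrt{L/\alpha}\}$ if $p=2$. If $\kappa\ge2^{18}$, then
\[
\exp(-2^{20}T/\kappa)\le\E_T\le\exp\big(-T/(16\kappa)\big).
\]
\end{enumerate}
The lower bounds hold even when $f$ is a multiple of the squared Euclidean distance to a known point and $\frac18B\subset\C\subset B$.
\end{theorem}

The hard set contains a chain of vertices that the oracle reveals one at a time. The local condition requires every vertex to lie well above the solution. The global condition requires a uniformly convex term, which must be too weak to reorder consecutive vertices. These requirements give the first two inequalities in \eqref{eq:cond} below.

\subsection{The Hard Instance}
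Fix an integer $N\ge2$ and a radius $\rho>0$ such that
\begin{equation}\label{eq:cond}
9Nb\rho^{r-2}\le\mu,\qquad64N^2ap(4\rho)^{p-2}\le\mu,\qquad100(1+\mu)\rho\le1.
\end{equation}
Let $n=T+N$. We write points as $x=(t,y)\in\R\times\R^{m-1}$ and take orthonormal vectors $e_0,\dots,e_n$ in $\R^{m-1}$. The vector $e_0$ is fixed, and the others will be random. Let
\[
w_j=\frac{\rho}{3N}\Big(1-\frac1N\Big)^{(j-1)/2}\quad(1\le j\le n),\qquad w_{n+1}=0,\qquad S_i=\sum_{j\ge i}w_j^2\le Nw_i^2.
\]
For $1\le i\le n+1$, define
\[
v_i=\rho e_0+\sum_{1\le j<i}w_je_j+3Nw_ie_i,\qquad c_i=\mu(S_1-S_i),
\]
where the last term of $v_{n+1}$ is zero. Write $y^*=v_{n+1}$ and $c^*=c_{n+1}$. We have
\begin{equation}\label{eq:sizes}
|v_i|<2\rho,\qquad|v_i-y^*|\le3Nw_i\le\rho,\qquad0=c_1\le c_i\le\mu\rho^2.
\end{equation}
Define
\[
\chi(u)=\max\Big\{4\rho|u|-2\rho,\ \max_{i\le n+1}\big(|\ip u{v_i}|-c_i\big)\Big\},\qquad\phi(y)=\max_{|u|\le1}\big\{\ip uy-\chi(u)\big\}.
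\]
The function $\phi$ is even, convex and $1$-Lipschitz. Since $\chi\ge0$, and $\chi=2\rho$ on the unit sphere, we have $|y|-2\rho\le\phi(y)\le|y|$. Finally, let
\[
\psi(t,y)=t^2+\phi(y)+a|y|^p-\big(\tfrac14+c^*+a|y^*|^p\big),\qquad\C=\{\psi\le0\},
\]
and let $F(x)=\frac\mu2|x-z|^2$ with $z=\big(\frac12+\frac1\mu,\frac{e_0}{4\mu}\big)$. Neither $F$ nor the constant term of $\psi$ depends on $e_1,\dots,e_n$.

\begin{lemma}[Admissibility]\label{lem:adm}
We have $\frac18B\subset\C\subset B$ and $(\C,8F)\in\mathcal P$, with solution $x^*=(1/2,y^*)$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:adm}]
We check the hypotheses of Lemma \ref{lem:gauge}.

(i) The constant subtracted in $\psi$ lies in $[1/4,1/2]$. So $\psi<0$ on $\frac18B$, and $t^2+|y|\le\frac12+2\rho\le1$ on $\C$.

(ii) Write $\omega(y)=ap|y|^{p-2}$. The subgradients of $\psi$ are the vectors $(2t,u+\omega(y)y)$ with $u\in\partial\phi(y)$. On $\C$, their norm is at most $4$. By \eqref{eq:power}, the subgradient inequality between $x,x'\in\C$ holds with an extra term
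\[
(t'-t)^2+2^{2-p}a|y'-y|^p\ge2^{2-p}a\big(|t'-t|^p+|y'-y|^p\big)\ge4^{1-p}a|x'-x|^p,
\]
where we used $|t'-t|\le2$.

(iii) Let $\nu=\mu+\omega(y^*)$, which lies in $[\mu,2\mu]$ by \eqref{eq:cond}. Set
\[
u^*=\tfrac14e_0-\nu y^*,\qquad Q(y)=c^*+\ip{u^*}{y-y^*}+b|y-y^*|^r.
\]
We claim that $\phi\ge Q$ on $B$. The function $\chi$ is the maximum of $\ip uv-c$ over the pairs $(v,c)=(\pm v_i,c_i)$ and the pairs $(v,2\rho)$ with $|v|=4\rho$. We first check that $Q(v)\le c$ for each of these pairs.

Since $\ip{e_0}{v_i-y^*}=0$ and $\ip{y^*}{v_i-y^*}=3Nw_i^2-S_i\ge0$, \eqref{eq:sizes} and \eqref{eq:cond} give
\[
c_i-Q(v_i)\ge\mu(3Nw_i^2-2S_i)-9N^2w_i^2b\rho^{r-2}\ge Nw_i^2\big(\mu-9Nb\rho^{r-2}\big)\ge0.
\]
For any $v$ with $|v|\le4\rho$, we have $|v-y^*|\le6\rho$, so
\[
Q(v)\le\tfrac14\ip{e_0}v-\tfrac\rho4+\mu\rho^2+24\mu\rho^2+3\rho^2\le\tfrac14\ip{e_0}v.
\]
The right-hand side is negative for $v=-v_i$ and at most $\rho$ for $|v|=4\rho$. This covers the remaining pairs.

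Now let $y\in B$ and $u=\nabla Q(y)$. Then $|u|\le|u^*|+br2^{r-1}\le1$. By convexity of $Q$, every pair satisfies $\ip uv-c\le\ip uv-Q(v)\le\ip uy-Q(y)$. Hence $\phi(y)\ge\ip uy-\chi(u)\ge Q(y)$, which proves the claim.

Since $(y^*,c^*)$ is one of the pairs, $\phi(y^*)\le c^*=Q(y^*)$. Therefore $\phi(y^*)=c^*$, $\psi(x^*)=0$ and $u^*\in\partial\phi(y^*)$. The corresponding subgradient of $\psi$ at $x^*$ is
\[
d^*=\big(1,\tfrac14e_0-\mu y^*\big)=-\nabla F(x^*),\qquad1\le|d^*|\le4.
\]
For $x\in\C$, the inequalities $\psi(x)\le0$ and $\phi(y)\ge Q(y)$ give
\[
\ip{d^*}{x^*-x}\ge(t-\tfrac12)^2+b|y-y^*|^r\ge4^{1-r}b|x-x^*|^r.
\]
In particular, $x^*$ is the Euclidean projection of $z$ on $\C$, so $|\nabla F|\ge|d^*|\ge1$ on $\C$.
\end{proof}

\subsection{One Vertex per Call}
Define $\chi_k$, $\phi_k$ and $\C_k$ as above, but keep only $v_1,\dots,v_k$ in the maximum, leaving the constant term of $\psi$ unchanged. The set $\C_k$ is strictly convex, is contained in $\C$, and depends only on $e_0,\dots,e_k$. Let $P_k$ be the orthogonal projector onto the span of $e_k,\dots,e_n$, and let $\delta=w_n\min\{1/2,\mu/(128N)\}$.

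\begin{lemma}[Chain Property]\label{lem:chain}
Let $1\le k\le n$ and $d\ne0$ satisfy $|P_kd|\le\delta|d|$. Then $\ip d\cdot$ has the same minimizer on $\C$ and on $\C_k$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:chain}]
Let $x=(t,y)$ be the minimizer on $\C$. It suffices to show that $x\in\C_k$. After rescaling $d$, we have $-d=(2t,u+\omega(y)y)$ and $|d|\le4$, where $u$ attains the maximum defining $\phi(y)$. We show that no term of $\chi$ with index $j>k$ is active at $u$.

If $|u|=1$, only the radial term is active, by \eqref{eq:sizes}. If $|u|<1$, then $y\in\partial\chi(u)$. Hence $|y|\le4\rho$ and $y=\bar v+\theta u$, with $\theta\ge0$ and $\bar v$ in the convex hull of the $\pm v_i$. By \eqref{eq:cond}, $\omega=\omega(y)\le\mu/(64N^2)$. Every $v_i$ satisfies $|P_kv_i|\le4Nw_k$, and $-P_kd=(1+\omega\theta)P_ku+\omega P_k\bar v$. Therefore
\[
|P_ku|\le4\delta+4\omega Nw_k.
\]
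For $j>k$, the vector $v_j-v_k$ lies in the range of $P_k$ and has norm at most $8Nw_k$. Thus
\[
|\ip u{v_j-v_k}|\le32N\delta w_k+32\omega N^2w_k^2\le\tfrac34\mu w_k^2<c_j-c_k.
\]
So the term of index $j$ is strictly smaller than the term of index $k$.

In both cases, $\chi=\chi_k$ near $u$. Then $u$ is a local, hence global, maximizer on $B$ of the concave function $\ip\cdot y-\chi_k$. This gives $\phi_k(y)=\phi(y)$ and $x\in\C_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:oracle}]
The upper bounds are Propositions \ref{prop:pafw} and \ref{prop:acc}, each of which uses one initial call and then one call per iteration.

For the lower bounds, take $m\ge2+2n(T+1)/\delta^2$ and draw $(e_1,\dots,e_n)$ uniformly among the orthonormal families of $e_0^\perp\subset\R^{m-1}$. Given a method, consider the simulated run in which the $k$-th query $d_k$ is answered using $\C_k$. Denote the output of this run by $d_{T+1}$. For $k\le T+1$, the vector $d_k$ is a function of the random seed and of $e_1,\dots,e_{k-1}$. Conditionally on these, $\mathbb E|P_kd_k|^2\le\frac n{m-2}|d_k|^2$. By Markov's inequality and a union bound, with probability at least $1/2$,
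\[
|P_kd_k|\le\delta|d_k|\qquad\text{for all }k\le T+1.
\]
On this event, Lemma \ref{lem:chain} and induction show that the simulated run is the true run on $\C$. If its output $\hat x$ is feasible, then $|\hat x|\le1$, so
\[
|P_{T+1}\hat x|\le\delta\le\tfrac12\sqrt{S_{T+1}}=\tfrac12|P_{T+1}x^*|.
\]
Since $f=8F=\frac L2|\cdot-z|^2$, we get $h(\hat x)\ge\frac L2|\hat x-x^*|^2\ge LS_{T+1}/8$. Moreover, $n=T+N$ gives $S_{T+1}\ge\rho^2(1-1/N)^T/(18N)$. We conclude that, for every $(N,\rho)$ satisfying \eqref{eq:cond},
\begin{equation}\label{eq:master}
\E_T\ge\frac{L\rho^2}{288N}\Big(1-\frac1N\Big)^T.
\end{equation}

(a) Take $N=T$, and take the largest $\rho$ allowed by the first two inequalities of \eqref{eq:cond}, so that
\[
\rho\asymp\min\Big\{\Big(\frac L{\beta T}\Big)^{1/(r-2)},\Big(\frac L{\alpha T^2}\Big)^{1/(p-2)}\Big\}.
\]
The third inequality holds for large $T$, and \eqref{eq:master} is the stated bound.

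(b) Take $N=\lfloor2^{-17}\kappa\rfloor\ge2$. The first inequality of \eqref{eq:cond} holds for every $\rho$, and so does the second if $p=2$. The remaining inequalities hold for a small $\rho$ that does not depend on $T$. We conclude from $(1-1/N)^T\ge e^{-2T/N}\ge e^{-2^{19}T/\kappa}$.
\end{proof}

\begin{remark}
For deterministic methods, dimension $m=2T+N+3$ is enough. Choose each $e_k$ orthogonal to the vectors $d_i$ with $i\le\min\{k,T+1\}$, so that $P_kd_k=0$. For randomized methods, the proof also allows $T$ rounds of $K$ parallel calls, at the cost of multiplying the dimension by $K$.
\end{remark}

\section{Exact Line-Search under Local and Global Assumptions}\label{sec:ls}
We now show that Proposition \ref{prop:ls} is tight. Its two terms have the same exponent at $p=2r-2$, which is also the threshold in Theorem \ref{th:oracle} (a).

\begin{theorem}[Exact Line-Search and Full Corrections]\label{th:ls}
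Let $2<r\le p$ and $L,\alpha,\beta>0$ satisfy \eqref{eq:small}. For large $T$,
\[
\E_T^{\rm LS}\asymp\E_T^{\rm FC}\asymp\min\big\{\Ll T^{-(r-1)/(r-2)},\ \Lg T^{-p/(p-2)}\big\}.
\]
The lower bound is attained in dimension $T+4$, on an instance where both algorithms produce the same $T$ iterates and where every oracle answer and every minimizer they compute is unique.
\end{theorem}

The trajectory consists of about $\sqrt T$ cycles of about $\sqrt T$ steps. Within a cycle, the oracle returns vertices far from $x^*$, and the algorithm takes tiny steps. By the local condition, each of these steps raises $\ell(x_k)$. This cannot go on for long, since $\ell\le h$. At the end of the cycle, the oracle returns a vertex nearer to $x^*$, towards which $f$ is almost constant. Exact line-search moves all the way to that vertex. This resets $\ell$ while barely decreasing $f$, and the cycle starts again.

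We use the following interpolation result \cite[Corollary 1]{THG17}. Suppose that finitely many triples $(x_i,g_i,F_i)$ in a Euclidean space satisfy
\begin{equation}\label{eq:interp}
D_{ik}\triangleq F_i-F_k-\ip{g_k}{x_i-x_k}\ge\tfrac1{2\mu}|g_i-g_k|^2\qquad\text{for all }i\ne k.
\end{equation}
Then there is a $\mu$-smooth convex function with value $F_i$ and gradient $g_i$ at each $x_i$. If all the inequalities are strict, the function can be taken strongly convex. To see this, subtract $\frac\epsilon2|\cdot|^2$ from the data for a small $\epsilon>0$, interpolate with constant $\mu-\epsilon$, and add the quadratic back.

\begin{proof}[Proof of Theorem \ref{th:ls}]
The upper bound is Proposition \ref{prop:ls}. We build the instance with its solution at the origin, and center it at the end.

\medskip
\emph{Step 1: the trajectory.} Let $M=\lceil\sqrt{T+2}\,\rceil$. Call an index $j\in\{0,\dots,T+1\}$ \emph{near} if $M$ divides $j$, and \emph{far} otherwise. Set
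\[
(\eta_j,n_j)=(M^{-1},1)\ \text{ if $j$ is near},\qquad(\eta_j,n_j)=(M^{-2},M)\ \text{ if $j$ is far}.
\]
Then $\sum_j\eta_j\le2$. For $i\le k$, write $H_{ik}=\sum_{i<j\le k}\eta_j$. Let $\tau$ be the largest number such that, with $s=\mu\tau^2$,
\begin{equation}\label{eq:tau}
2b\,(66\tau)^rM^{r-1}\le s,\qquad2a\,(132M\tau)^p\le s.
\end{equation}
Since $M^2\asymp T$, we have
\begin{equation}\label{eq:s}
s\asymp\min\big\{\Ll T^{-(r-1)/(r-2)},\ \Lg T^{-p/(p-2)}\big\}.
\end{equation}
Also, $M\tau\to0$ as $T\to\infty$. Let $\sigma=\mu\tau$, which is at most $1$ for large $T$. Let $e,e',e_0,\dots,e_{T+1}$ be an orthonormal basis of $\R^{T+4}$. For $0\le k\le T$ and $0\le j\le T+1$, define
\[
c_{kj}=\begin{cases}
1&\text{if }j\le k,\\
-2&\text{if }j=k+1\text{ and $j$ is far},\\
-1&\text{if $j$ is the smallest multiple of $M$ larger than }k,\\
0&\text{otherwise}.
\end{cases}
\]
The vertices and the gradients are
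\[
v_j=n_j\tau(\sigma e-e')+64\tau\eta_j^{-1/2}e_j,\qquad g_k=e+\sigma e'+\sigma\sum_jc_{kj}\eta_j^{1/2}e_j.
\]
They satisfy
\begin{equation}\label{eq:inner}
\ip{g_k}{v_j}=64s\,c_{kj},\qquad\ip e{v_j}=n_js,\qquad|v_j|\le66\tau\eta_j^{-1/2}\le66M\tau.
\end{equation}
For $0\le k\le T$, the iterates are $x_k=v_k$ if $k$ is near, and $x_k=(1-M^{-2})x_{k-1}+M^{-2}v_k$ if $k$ is far. Their values are $F_k=(32-8H_{0k})s\in[16s,32s]$. We add the triple $(x_*,g_*,F_*)=(0,e,0)$.

\medskip
\emph{Step 2: the objective.} We check that \eqref{eq:interp} holds strictly. Let $0\le i<k\le T$. We first show that
\begin{equation}\label{eq:grad}
\tfrac1{2\mu}|g_i-g_k|^2=\tfrac s2\sum_j(c_{kj}-c_{ij})^2\eta_j\le7sH_{ik}.
\end{equation}
The indices $j\le i$ contribute nothing to the sum, and those in $]i,k]$ contribute at most $9H_{ik}$. Only two indices $j>k$ can contribute. The index $k+1$, if it is far, contributes $4M^{-2}\le4H_{ik}$. The first near index after $k$ contributes only if $]i,k]$ contains a near index, and it then contributes $M^{-1}\le H_{ik}$. This proves \eqref{eq:grad}.

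By \eqref{eq:inner}, $\ip{g_k}{x_i}=\ip{g_k}{x_k}=64s$. Hence $D_{ik}=8sH_{ik}>7sH_{ik}$.

For the reverse pair, let $W$ be the total weight of $v_{i+1},\dots,v_k$ in the convex combination $x_k$. If $]i,k]$ contains a near index, then $W=1$. Otherwise $W=1-(1-M^{-2})^{k-i}\ge1-e^{-H_{ik}}$, with $H_{ik}\le1$. In both cases, $W\ge H_{ik}/2$. Since $c_{ij}\le0$ for $j>i$, we get
\[
D_{ki}\ge-8sH_{ik}+64sW\ge24sH_{ik}>7sH_{ik}.
\]

It remains to compare each iterate with the solution. We have $\frac1{2\mu}|g_k-e|^2\le\frac92s$. Fewer than $M$ far steps have been taken since the last near index, so $\ip e{x_k}\le s+M\cdot M^{-2}\cdot Ms=2s$. Therefore
\[
D_{*k}=64s-F_k\ge32s,\qquad D_{k*}=F_k-\ip e{x_k}\ge14s,
\]
and both exceed $\frac92s$.

Let $P$ be the orthogonal projector onto $e^\perp$. Every prescribed gradient has component $1$ along $e$. So the triples $(Px_i,Pg_i,F_i-\ip e{x_i})$ satisfy the same strict inequalities, and they are interpolated by a $\mu$-smooth strongly convex function $\tilde F$ on $e^\perp$. The function $F(x)=\ip ex+\tilde F(Px)$ interpolates our data, and $|\nabla F|\ge1$ everywhere.

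\medskip
\emph{Step 3: the set.} For $0\le k\le T$, define
\[
\psi_k(x)=\ip{g_k}{v_{k+1}-x}+a|x-v_{k+1}|^p,\qquad\psi_*(x)=-\ip ex+b|x|^r+a|x|^p.
\]
These functions are nonpositive on $V=\{0,v_0,\dots,v_{T+1}\}$. Indeed, for $v\in V\setminus\{v_{k+1}\}$, \eqref{eq:inner} gives $\ip{g_k}{v-v_{k+1}}\ge64s$, while \eqref{eq:tau} gives $a|v-v_{k+1}|^p\le s/2$. For $\psi_*$, we use $\eta_j^{-r/2}\le n_jM^{r-1}$ and \eqref{eq:tau} to get $\psi_*(v_j)\le-n_js+n_js/2+s/2\le0$.

Let $z=e/2$ and $\C=\{\psi\le0\}$, where
\[
\psi(x)=\max\Big\{|x-z|^2-1,\ \max_{\iota\in\{0,\dots,T,*\}}\max\{\psi_\iota(x),\psi_\iota(2z-x)\}\Big\}.
\]
The function $\psi$ is symmetric about $z$, and $\C\subset z+B$. As $T\to\infty$, the quantities $\max_j|v_j|$ and $\max_k|g_k-e|$ tend to zero. Since $|x|\le3/2$ on $z+B$, we have, uniformly on that ball and in $\iota$,
\[
\psi_\iota(x)\le-\ip ex+2(3/8)^2+o(1).
\]
So for large $T$, every $\psi_\iota$ is negative at the points of $z+B$ where $\ip ex\ge3/8$. These points include $z+\frac18B$ and $2z-V$. Hence $\psi(z)<0$, $z+\frac18B\subset\C$ and $V\subset\C$.

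On $z+B$, each function in the maximum has gradient of norm at most $4$. By \eqref{eq:power}, each also satisfies the inequality in Lemma \ref{lem:gauge} (ii). Both properties pass to $\psi$, whose subgradients are convex combinations of gradients of active functions. Finally, $\nabla F(0)=e$, and $\psi_*\le0$ gives $\ip ex\ge b|x|^r$ on $\C$. After translation by $-z$, Lemma \ref{lem:gauge} shows that $(\C,8F)\in\mathcal P$.

\medskip
\emph{Step 4: the run.} Start at $x_0=v_0$. Since $\psi_k\le0$ on $\C$, the point $v_{k+1}$ is the unique minimizer of $\ip{g_k}\cdot$ on $\C$. By \eqref{eq:inner}, $\ip{g_k}\cdot$ is constant on $v_0,\dots,v_k$, so $x_k$ minimizes $F$ on their affine hull. This minimizer is unique, because $\tilde F$ is strongly convex and $P$ is injective on that hull. Moreover, $x_k\in[x_{k-1},v_k]$. By induction, both algorithms produce $x_1,\dots,x_T$. Their final error is $8F_T\ge128s$, and \eqref{eq:s} concludes the proof.
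\end{proof}

\begin{remark}
In Theorems \ref{th:oracle} and \ref{th:ls}, the five parameters are fixed, but the instance depends on $T$. The theorems therefore determine the best bounds that depend only on these parameters. They do not exclude faster asymptotic rates on a given finite-dimensional instance.
\end{remark}

\section{Applications}\label{sec:app}
We return to the optimization results of \cite{KdP21,KdP20}.

\subsection{Linear Rates on Non-Strongly Convex Sets}
The linear rate of \cite[Corollary 6.2]{KdP21} comes from a local power $r=2$ on a set of global power $p>2$. Theorem \ref{th:oracle} (b) shows that such a rate is not interchangeable with the one obtained on strongly convex sets.

\begin{corollary}\label{cor:lin}
Let $r=2$ and $L/\beta\ge2^{36}$, and assume \eqref{eq:small}. As $\epsilon\to0$, the number of calls needed to guarantee error $\epsilon$ on $\mathcal P$ is, up to absolute constants,
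\[
\frac L\beta\log\frac1\epsilon\quad\text{if }p>2,\qquad\qquad\sqrt{\frac L\beta}\,\log\frac1\epsilon\quad\text{if }p=2\text{ and }\alpha=\beta.
\]
\end{corollary}
\begin{proof}[Proof of Corollary \ref{cor:lin}]
Apply Theorem \ref{th:oracle} (b) with $\kappa=L/\beta$ and with $\kappa=\sqrt{L/\beta}$.
\end{proof}

The first bound holds for every $p>2$, however close to $2$. It limits what can be deduced from the two scaling inequalities. It does not concern the $\ell_p$ ball itself, whose explicit form a method could exploit.

\subsection{Short Steps versus Exact Line-Search}
The short step is $x_{k+1}=x_k+\gamma_k(v_{k+1}-x_k)$, with $\gamma_k=\min\{1,G_k/(L\|v_{k+1}-x_k\|^2)\}$ and $G_k=\ip{\nabla f(x_k)}{x_k-v_{k+1}}$. From any given point, exact line-search decreases $f$ at least as much as the short step, and the two rules are usually analyzed together. Under the local condition, their worst-case rates differ.

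\begin{proposition}\label{prop:short}
Let $r>2$. On $\mathcal P$, Frank-Wolfe with short steps satisfies $h(x_T)\lesssim\Ll T^{-r/(r-2)}$ for large $T$, and the proof does not use \eqref{eq:global}. If also $r<p$ and \eqref{eq:small} holds, then $\E_T^{\rm LS}$ and $\E_T^{\rm FC}$ exceed this bound by a positive power of $T$. When $p\ge2r-2$, this power is $T^{1/(r-2)}$.
\end{proposition}
\begin{proof}[Proof of Proposition \ref{prop:short}]
Let $\Phi_k=h(x_k)-\ell(x_k)/4\ge\frac34h(x_k)$ and $Z_k=G_k+\ell(v_{k+1})$. The short step gives $h(x_{k+1})\le h(x_k)-\gamma_kG_k/2$. Since $\ell$ is affine and $\ell(x_k)\le G_k$, we get $\Phi_{k+1}\le\Phi_k-\gamma_kZ_k/4$. By \eqref{eq:ell}, $\|v_{k+1}-x_k\|\le2(Z_k/\beta)^{1/r}$. As $Z_k\ge G_k\ge\Phi_k$, it follows that
\[
\gamma_kZ_k\ge\tfrac14\Phi_k\min\big\{1,(\Phi_k/\Ll)^{(r-2)/r}\big\}.
\]
If $\gamma_0=1$ then $h(x_1)\le2L$, and otherwise $h(x_1)\le G_0\le4L$. Lemma \ref{lem:rec} gives the rate. The comparison follows from Theorem \ref{th:ls}, since $\min\{p,2r-2\}>r$.
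\end{proof}

The question in \cite[Remark 2.6]{KdP20} thus has an answer that depends on the step-size rule. With short steps, the local condition gives the same rate as the global condition of the same power. With exact line-search, it gives only the rate of the global power $2r-2$.

\subsection{Primal Averaging Frank-Wolfe}
The global condition implies the local one with $r=p$. Up to an index shift in the step-size, the next result therefore contains the case $p>2$ of \cite[Proposition 6.7]{KdP21}, with a better rate for every $p\ge3$.

\begin{corollary}\label{cor:pafw}
Let $r>2$ and $\gamma_k=2/(k+1)$. On $\mathcal P$, and without using \eqref{eq:global}, Primal Averaging Frank-Wolfe satisfies
\[
h(y_T)\lesssim(L+\Ll)\begin{cases}
T^{-2}&\text{when }2<r<4,\\
T^{-2}\log(T+1)&\text{when }r=4,\\
T^{-r/(r-2)}&\text{when }r>4.
\end{cases}
\]
If $r>4$, $p\ge2r-2$ and \eqref{eq:small} holds, then no method has a better exponent on $\mathcal P$.
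\end{corollary}
\begin{proof}[Proof of Corollary \ref{cor:pafw}]
Take $\lambda=2$ in Proposition \ref{prop:pafw} (a), and apply Theorem \ref{th:oracle} (a).
\end{proof}

In this last regime, step-sizes that ignore every parameter of the problem attain the optimal exponent, while exact line-search and full corrections do not.

\end{document}
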